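\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,mathtools}
\newdefinition{theorem}{Theorem}
\newdefinition{proposition}{Proposition}
\newdefinition{lemma}{Lemma}
\newdefinition{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newenvironment{prf}[1]{\par\smallskip\noindent\textsc{#1.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\leb}{leb}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{The Order of Concurrent Learning Algorithms with Partially Corrupted Datasets: Limits That No Dynamic Gain Removes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many states a concurrent learning (CL) algorithm needs to estimate $n$ parameters from switching datasets that are only jointly rich and are sometimes corrupted. The results cover nonlinear, time-varying differential equations with arbitrary gains, operating without a known dwell time. Suppose that uncorrupted data excite each direction for all but a small fixed fraction of the time. We prove that either the number of states or the convergence time must be superpolynomial in $n$. Polynomial resources suffice when this fraction is of order $1/n$, and only when it decays like a power of $n$. We also prove that no finite number of states reaches the identifiability limit: for small $\eps$, the least number needed to come within a factor $1+\eps$ of it is $\eps^{-\Theta(n)}$. The lower bounds assume no noise, rounding, or complexity conjecture. They rest on an attack that exactly cancels the effect of the true parameter on the averaged dynamics. The upper bounds come from an explicit family of matrix flows.
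\end{abstract}
\end{frontmatter}

\section{Introduction}

Concurrent learning (CL) replaces persistence of excitation by recorded data \cite{CJ}. Momentum and nonsmooth vector fields improve its transient performance \cite{accel}. Ochoa and Poveda \cite{OP} recently considered devices that have too little memory to store their data. Such a device receives one dataset at a time over a link that may be attacked. Using dynamic gains, they obtained hyperexponential and prescribed-time (PT) convergence for every average dwell time, with essentially one state per parameter.

Their guarantee has two restrictions. Most of the time, the dataset in use must determine the whole parameter by itself. Moreover, the estimate converges only to a ball whose radius grows with the size of the corruption. It is natural to seek an adaptive law of moderate size that converges exactly whenever the uncorrupted datasets are jointly rich and corruption is sufficiently rare.

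In this paper, we show that no such law exists, and we quantify what resilience costs. Theorem~\ref{thm:main} concerns data in which each direction is excited by uncorrupted datasets, say, $99\%$ of the time. It shows that every algorithm needs superpolynomially many states or superpolynomial time, whatever its gains. Theorem~\ref{thm:limit} concerns the identifiability limit, at which corruption is as frequent as excitation. It determines, up to a constant factor in the exponent, how fast the number of states must diverge as that limit is approached. Theorem~\ref{thm:upper} supplies the corresponding algorithms. Finally, Proposition~\ref{prop:PT} shows that exact PT convergence is impossible for smooth algorithms if the attacker's budget is measured in ordinary time.

The lower bounds share one mechanism. Under fast switching, a system with $m$ states responds to only $m$ averages of the data. For most parameter values, a small amount of corruption can move all these averages to the same point. The state then follows a trajectory that does not depend on the parameter.

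Section~\ref{sec:prelim} fixes the notation and the class of algorithms. Section~\ref{sec:main} states the results and Section~\ref{sec:analysis} proves them. Section~\ref{sec:example} gives an example, and Section~\ref{sec:concl} concludes.

\medskip
\emph{Related Work:} Identifiability under sparse attacks is well understood \cite{FTD}, and batch and streaming estimators exist for probabilistic attack models \cite{KL}. For outliers in subspace recovery, Hardt and Moitra \cite{HM} found an efficiently attainable threshold, which is of order $1/n$ for hyperplanes. They also gave conditional hardness results beyond it. Tyler's estimator \cite{Tyler} attains that threshold \cite{Zhang,LZ}. Known limitations of PT algorithms concern noise and gain budgets \cite{Aldana,AbdelAal}. To our knowledge, the number of states required by corrupted data has not been bounded from below in this literature.

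The closest techniques come from statistical-query lower bounds \cite{Kearns,Blum}. These have been applied to contaminated noiseless regression \cite{DGKLP}, and related arguments apply to gradient descent \cite{AS}. They require averages to be computed inexactly, whereas our algorithms compute exactly and may have unbounded sensitivity. We borrow the orthogonality argument of \cite{Blum}, the linearization of modular equations of \cite{AG}, and the idea of hiding a periodic structure in a polynomial lift from \cite{DK}. Passing from averages to switching signals is the classical relaxation argument \cite{AC}. Our flows apply Tyler's normalization to moment matrices, where the weights become Christoffel functions \cite{LP}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the Frobenius norm, and $\leb$ for Lebesgue measure. For a probability vector $\nu$ and a function $F$ on a finite set, $\nu F\coloneqq\sum_q\nu(q)F(q)$. For an odd prime $P$, we let $\Z_P\coloneqq\{-\frac{P-1}{2},\dots,\frac{P-1}{2}\}\subset\Z$. Arithmetic is over the reals unless a congruence is written.

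We use two classical facts. By John's theorem \cite{John}, a convex body in $\R^m$ has an affine image that contains the unit ball and lies in the concentric ball of radius $m$. By Hoeffding's inequality \cite{Hoeffding}, a sum $Y$ of $N$ independent centered variables, each confined to an interval of length $P$, satisfies $\Pr(|Y|\ge y)\le2e^{-2y^2/(NP^2)}$.

\medskip
\emph{Learning Algorithms:} A \emph{dataset} is a pair $\Delta=(\Phi,\Psi)\in\R^{n\times n}\times\R^n$. Recorded measurements $(\phi_i,\psi_i)$ produce the dataset
\begin{equation}\label{eq:data}
\Phi=\sum_i\phi_i\phi_i^\top,\qquad \Psi=\sum_i\phi_i\psi_i .
\end{equation}
A \emph{library} is a finite family of datasets. A \emph{stream} is a piecewise constant signal $t\mapsto\Delta(t)$ with finitely many switches in each bounded interval.

\begin{definition}\label{def:alg}
An \emph{algorithm of order $m\ge1$} is a system
\begin{equation}\label{eq:alg}
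\dot x=f(t,x,\Delta(t)),\qquad x(0)=x_0,\qquad \theta(t)=h(t,x(t))\in\R^n,
\end{equation}
on an open set $\mathcal X\subset\R^m$, with the following properties.
\begin{enumerate}[(a)]
\item The map $h$ is continuous. For each $\Delta$, the map $f(\cdot,\cdot,\Delta)$ is continuous, and on each compact set it satisfies $(x-x')^\top(f(t,x,\Delta)-f(t,x',\Delta))\le L|x-x'|^2$ for some $L\ge0$.
\item For each library and each $T$, the solutions generated by streams from that library exist on $[0,T]$ and remain in one compact subset of $\mathcal X$.
\end{enumerate}
\end{definition}

The inequality in (a) holds for locally Lipschitz fields and for continuous monotone descent fields, Lipschitz or not. Nothing is assumed about how $f$ depends on $\Delta$, or about the cost of evaluating $f$ and $h$. The stream is the only source of information. In the architecture of \cite{OP}, this is the case in which the real-time regressor vanishes.

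\medskip
\emph{Dynamic Gains:} Any gain that is continuous on $\R_{\ge0}$ can be absorbed into $f$. Consider next a positive gain $\mu$ that blows up at a prescribed time, with divergent integral. Passing to the \emph{dilated time} $\int_0^t\mu$ gives a system of the form \eqref{eq:alg} on $\R_{\ge0}$. It also turns the dilated activation-time constraint of \cite{OP} into an ordinary one. Our results therefore apply to PT algorithms in dilated time.

\section{The Order of Concurrent Learning with Switching Datasets}\label{sec:main}

\subsection{The Estimation Problem}

Let $\theta^\star\in\R^n$ be unknown. A dataset is \emph{clean} if $\Phi\theta^\star=\Psi$, and \emph{corrupted} otherwise. It \emph{excites} $v\neq0$ at level $\alpha\in(0,1]$ if $\Phi\ne0$ and $|\Phi v|\ge\alpha\|\Phi\||v|$. Let $E_\alpha(v)$ be the set of times at which the dataset in use is clean and excites $v$ at level $\alpha$.

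\begin{definition}(Directional Activation Time)
A stream satisfies the \emph{directional average activation-time} (AAT) condition with parameters $(\alpha,\tau_a,T_0)$ if
\begin{equation}\label{eq:AAT}
\leb\big([t_1,t_2]\setminus E_\alpha(v)\big)\le\frac{t_2-t_1}{\tau_a}+T_0\qquad\text{for all }v\ne0\text{ and }0\le t_1\le t_2 .
\end{equation}
\end{definition}

The constraint in \cite{OP} bounds the time during which \emph{some} direction lacks clean excitation. Condition \eqref{eq:AAT} bounds this time for each direction separately, so no single dataset needs to have full rank.

CL is also meant for excitation that is not persistent. To cover that case, define the \emph{excitation time} and the \emph{corrupted time}
\[
\mathcal E_\alpha(t)\coloneqq\inf_{v\ne0}\leb\big(E_\alpha(v)\cap[0,t]\big),\qquad
\mathcal C(t)\coloneqq\leb\{\tau\le t:\Delta(\tau)\text{ is corrupted}\}.
\]

\begin{definition}(Resilience)
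An algorithm is \emph{$\kappa$-resilient} if, for all $\alpha,R,\delta>0$, there is $G$ such that, for every stream and every $t$,
\[
|\theta^\star|\le R\quad\text{and}\quad\mathcal E_\alpha(t)-\kappa\,\mathcal C(t)\ge G\quad\Longrightarrow\quad|\theta(t)-\theta^\star|\le\delta .
\]
The least order of such an algorithm is denoted $m^\star(n,\kappa)$, with $m^\star(n,\kappa)=\infty$ if there is none.
\end{definition}

\begin{remark}(The Identifiability Limit)
If $\mathcal E_\alpha(t)>\mathcal C(t)$, then $\theta^\star$ is the unique parameter that the data contradict for the least time. A learner with unlimited memory therefore attains $\kappa=1$. No learner attains $\kappa<1$. Indeed, a stream that shows $(I,0)$ and $(I,w)$ for a time $T$ each has $\mathcal E_{1/\sqrt n}=\mathcal C=T$ for both $\theta^\star=0$ and $\theta^\star=w$.
\end{remark}

\subsection{Main Results}

The first result holds for arbitrarily rare corruption, and even if the designer knows the library and all the constants.

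\begin{theorem}\label{thm:main}
Let $\tau_a\ge2$, let $u\ge4$ be an integer, and suppose that $n\ge(6\tau_a)^{4u\ln(eu)}$. There exist $\alpha>0$ and a library of datasets of the form \eqref{eq:data} with the following property. Consider any algorithm of order $m$, and any $T,T_0>0$ such that
\begin{equation}\label{eq:tradeoff}
m^2\,\frac{T}{T_0}\le n^{\frac{u}{2\ln(eu)}} .
\end{equation}
Then there are a unit vector $\theta^\star$ and a stream from the library, satisfying \eqref{eq:AAT}, for which $|\theta(T)-\theta^\star|\ge0.9$.

If $\tau_a$ is fixed and $u$ is the largest admissible integer, then $\alpha\ge n^{-6}$ for all large $n$, and the right-hand side of \eqref{eq:tradeoff} equals
\[
\exp\left(\frac{(1+o(1))\,(\ln n)^2}{8\ln(6\tau_a)\,(\ln\ln n)^2}\right).
\]
\end{theorem}

The constant estimate $\theta\equiv0$ has error $1$, so almost nothing is learned by time $T$. Taking $u$ constant gives a second reading. For each $C$ there is $c>0$ such that, if $m$ and $T/T_0$ are at most $n^C$, the algorithm fails for every $\tau_a\in[2,n^c/6]$.

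For resilient algorithms, the time disappears from the bound.

\begin{corollary}\label{cor:fixed}
For each $\kappa\ge1$ there is $c>0$ such that $m^\star(n,\kappa)\ge n^{c\ln n/(\ln\ln n)^2}$ for all large $n$.
\end{corollary}

Near the identifiability limit the required order is exponential in $n$, and the lower bound is nearly attained.

\begin{theorem}\label{thm:limit}
For all $n\ge3$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:limit}
\frac17\left(\frac{1}{30\sqrt n\,\eps}\right)^{\frac n2-1}\le m^\star(n,1+\eps)\le\left(\frac{10}{\eps}\right)^{n}.
\end{equation}
In particular, $m^\star(n,\kappa)$ is finite if and only if $\kappa>1$. Moreover, $\ln m^\star(n,1+\eps)=\Theta(n\ln(1/\eps))$, with absolute constants, for $\eps\le10^{-4}/n$.
\end{theorem}

\begin{remark}(On Dynamic Gains)
For the gain $\mu(t)=\Upsilon/(\Upsilon-t)$, dilated time equals $\Upsilon\ln\mu$. By Theorem~\ref{thm:main}, a PT algorithm of polynomial order guarantees no useful accuracy until $\ln\mu$ is a superpolynomial multiple of $T_0/\Upsilon$. Stopping or saturating it earlier can leave almost the entire initial error.
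\end{remark}

\begin{remark}(Scope)
The attacks use datasets of the form \eqref{eq:data}, so testing $\Phi$ for symmetry or semidefiniteness does not detect them. They switch finitely often, but at a rate that depends on the algorithm. The lower bounds thus concern algorithms that, like the one in \cite{OP}, are meant to work for every dwell time. Randomized algorithms, and algorithms with discontinuous state-dependent logic, lie outside Definition~\ref{def:alg}. Remark~\ref{rem:dwell} shows that $\kappa=1$ remains unattainable under a known dwell time.
\end{remark}

The constraint in \cite{OP} requires attacks to become shorter as the prescribed time approaches. Some requirement of this kind is necessary, even if every dataset has full rank.

\begin{proposition}\label{prop:PT}
Consider an algorithm of any order that is defined for $t\in[0,T_p)$. Suppose that $f(t,x,(I,\Psi))$ and its partial derivatives in $(x,\Psi)$ are jointly continuous. For every $\eps\in(0,T_p)$, there are $\theta^\star$ and a stream of datasets $(I,\Psi(t))$, corrupted for a total time less than $\eps$, such that $\theta(t)\not\to\theta^\star$ as $t\to T_p$.
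\end{proposition}

\subsection{A Family of Resilient Algorithms}

Fix an integer $k\ge1$. Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in $z\in\R^{n+1}$, and declare the monomials $z^\beta/\sqrt{\beta!}$ to be orthonormal. Let $\mathsf v(z)$ be the vector of these monomials. For a matrix $A$ with $n+1$ columns, define
\[
\mathcal R(A)\coloneqq\E\big[\mathsf v(A^\top g)\,\mathsf v(A^\top g)^\top\big],
\]
where $g$ is a standard Gaussian vector. The entries of $\mathcal R(A)$ are polynomials in $A$. Given a gain $\gamma>0$, and with $A(t)\coloneqq[\Phi(t),-\Psi(t)]$, consider
\begin{equation}\label{eq:flow}
\dot M=\gamma\,\frac{\mathcal R(A)}{\tr\big(M^{-1}\mathcal R(A)\big)},\qquad M(0)=M_0\coloneqq\mathcal R(I_{n+1})\succ0,
\end{equation}
where $\dot M=0$ if $A=0$.

Let $X_i:\mathcal P_{k-1}\to\mathcal P_k$ be multiplication by $z_i$, let $X_w\coloneqq\sum_iw_iX_i$, and let $r\coloneqq\dim\mathcal P_{k-1}$. Each candidate $\vartheta\in\R^n$ receives the score
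\[
V(M,\vartheta)\coloneqq\det\big(X_w^\top MX_w\big)^{1/(2r)},\qquad w=(\vartheta,1).
\]
The estimate is an average of the nearly optimal candidates:
\begin{equation}\label{eq:out}
h(M)\coloneqq\frac{\int\vartheta\,\omega(\vartheta)\,d\vartheta}{\int\omega(\vartheta)\,d\vartheta},\qquad
\omega(\vartheta)\coloneqq\max\big\{0,\;2\min V(M,\cdot)-V(M,\vartheta)\big\}.
\end{equation}

\begin{theorem}\label{thm:upper}
System \eqref{eq:flow}--\eqref{eq:out} is an algorithm of order $\binom{n+2k}{n}$. There is $C=C(n,k)$, with $C(n,1)=2$, such that for every stream and all $\theta^\star$, $\alpha$, and $t$,
\begin{equation}\label{eq:upper}
|\theta(t)-\theta^\star|\le\frac{C}{\alpha}\big(1+|\theta^\star|^2\big)
\exp\left(-\gamma\,\frac{\mathcal E_\alpha(t)-\left(1+\frac nk\right)\mathcal C(t)}{2\binom{n+k}{n}}\right).
\end{equation}
In particular, it is $(1+n/k)$-resilient.
\end{theorem}

The bound does not involve the size of the corruption, and the level $\alpha$ enters the transient only through the prefactor and the definition of $\mathcal E_\alpha$.

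\begin{remark}(The Polynomial Regime)
For $k=1$, we have $\mathcal R(A)=A^\top A$, and $h(M)$ minimizes the quadratic function $w^\top Mw$. The algorithm is then a reweighted least-squares law with $(n+1)(n+2)/2$ states. Under \eqref{eq:AAT} with $\tau_a\ge2n+4$,
\[
\mathcal E_\alpha(t)-(n+1)\mathcal C(t)\ge t/2-(n+2)T_0 .
\]
A large constant gain therefore gives any desired accuracy at $T=4(n+2)T_0$, so $m^2T/T_0=O(n^5)$. Together with Theorem~\ref{thm:main}, this shows that the fraction $1/\tau_a$ tolerated with polynomial resources is $n^{-\Theta(1)}$. For $k>1$, we do not claim that \eqref{eq:out} can be evaluated efficiently.
\end{remark}

\section{Analysis}\label{sec:analysis}

We first construct the attack used in both lower bounds. Fix $N\ge1$ and an odd prime $P$. Datasets will be indexed by $q=(a,y)\in\mathcal Q\coloneqq\Z_P^N\times\Z_P$. A \emph{key} is a pair $\sigma=(s,b)\in\Z_P^N\times\Z_P$. Let $\pi_\circ$ be the uniform distribution on $\mathcal Q$. Let $\pi_\sigma$ be the uniform distribution on
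\[
\{(a,y)\in\mathcal Q:\ y\equiv a^\top s+b\pmod P\}.
\]
Given a nonempty set of keys $\Sigma$ and $\delta\in(0,1)$, put
\begin{equation}\label{eq:varrho}
\varrho\coloneqq\frac{m^2P}{\delta^2|\Sigma|}.
\end{equation}

\begin{lemma}(Exact Cancellation)\label{lem:mask}
For every $F:\mathcal Q\to\R^m$, there are probability vectors $\nu_\circ$ and $\nu_\sigma$, $\sigma\in\Sigma$, such that $\nu_\sigma F=\nu_\circ F$ for all $\sigma$. Moreover, $\nu_\sigma\ge(1-\delta)\pi_\sigma$ for all but a fraction at most $\varrho$ of the keys in $\Sigma$.
\end{lemma}

\begin{prf}{Proof}
Under $\pi_\circ$, the variables $Y_s\coloneqq(y-a^\top s)\bmod P$ are uniform and pairwise independent. The spaces of centered functions of $Y_s$, for different $s$, are therefore mutually orthogonal in $L^2(\pi_\circ)$. The projection of a function $g$ on the $s$th space takes the value $\pi_{(s,b)}g-\pi_\circ g$ when $Y_s=b$. Bessel's inequality gives
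\begin{equation}\label{eq:bessel}
\sum_\sigma|\pi_\sigma g-\pi_\circ g|^2\le P\,\pi_\circ(g^2).
\end{equation}

The lemma is trivial for constant $F$, and its conclusion is invariant under affine changes of coordinates. We may thus work in the affine hull of $F(\mathcal Q)$. By John's theorem, we may assume that the convex hull of $F(\mathcal Q)$ contains the unit ball and that $|F|\le m$. Applying \eqref{eq:bessel} to each coordinate gives $\sum_\sigma|\pi_\sigma F-\pi_\circ F|^2\le Pm^2$. Hence $|\pi_\sigma F-\pi_\circ F|\le\delta$ for all but a fraction at most $\varrho$ of $\Sigma$.

Every point of the unit ball is an average of $F$. Choose a probability vector $\omega_\circ$ with $\omega_\circ F=0$. For each of the keys just found, choose a probability vector $\omega_\sigma$ with
\[
\omega_\sigma F=\tfrac{1-\delta}{\delta}\,(\pi_\circ F-\pi_\sigma F).
\]
Set $\nu_\circ=(1-\delta)\pi_\circ+\delta\omega_\circ$ and $\nu_\sigma=(1-\delta)\pi_\sigma+\delta\omega_\sigma$. For the remaining keys, set $\nu_\sigma=\nu_\circ$.
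\end{prf}

Now fix a library $\{\Delta_q\}_{q\in\mathcal Q}$ and divide $[0,T]$ into $J$ equal slots. A slot is \emph{$\sigma$-regular} for a stream if each index $q$ is used for at least a fraction $(1-\delta)\pi_\sigma(q)$ of it.

\begin{lemma}(A Common Trajectory)\label{lem:track}
Consider an algorithm of order $m$. For all large $J$, there are streams on $[0,T]$, indexed by $\Sigma\cup\{\circ\}$, with solutions $x_\sigma$ and $x_\circ$, such that:
\begin{enumerate}[(a)]
\item each slot is $\sigma$-regular for stream $\sigma$, for all but a fraction at most $\varrho$ of the keys $\sigma\in\Sigma$;
\item $\max_\sigma|x_\sigma(T)-x_\circ(T)|\to0$ as $J\to\infty$.
\end{enumerate}
\end{lemma}

\begin{prf}{Proof}
Let $\mathcal K$ be the compact set from Definition~\ref{def:alg}(b). Choose $\rho>0$ such that the closed $2\rho$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $\mathcal X$. On $[0,T]\times\mathcal K'$, the finitely many fields $f(\cdot,\cdot,\Delta_q)$ are bounded and uniformly continuous, and they share a one-sided Lipschitz constant $L$.

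Put $t_j=jT/J$ and $\bar x_0=x_0$. Suppose that the streams are defined up to $t_j$ and that $\bar x_j$ is within $\rho$ of $\mathcal K$. Apply Lemma~\ref{lem:mask} to $F_j(q)\coloneqq f(t_j,\bar x_j,\Delta_q)$. For $\sigma\in\Sigma\cup\{\circ\}$, let the index $q_\sigma(t)$ take each value $q$ on a subinterval of $[t_j,t_{j+1}]$ of relative length $\nu_\sigma(q)$. This gives (a) for the slot. On the slot, define
\[
\tilde x_\sigma(t)\coloneqq\bar x_j+\int_{t_j}^tF_j(q_\sigma(\tau))\,d\tau .
\]
All these curves end at the same point, which we call $\bar x_{j+1}$.

Within the slot, the curves move by $O(1/J)$, so they stay in $\mathcal K'$ for large $J$. By uniform continuity, $\tilde x_\sigma$ satisfies \eqref{eq:alg} on $[0,t_{j+1}]$ up to an additive error of size at most $\eps_J$. Here $\eps_J\to0$, and $\eps_J$ does not depend on $j$ or $\sigma$. The one-sided Lipschitz condition and Gr\"onwall's inequality give $|x_\sigma-\tilde x_\sigma|\le Te^{LT}\eps_J$ on that interval. For large $J$ this is at most $\rho$, which closes the induction. At $t=T$ it gives (b).
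\end{prf}

For Theorem~\ref{thm:main}, we need a library in which data drawn from $\pi_\sigma$ are almost always clean and exciting. We use the keys $(s,0)$ with $s\in\{\pm1\}^N$, and write $\pi_s$ for their distributions.

Let $d=2D+1\le N$ and $n_0\coloneqq\sum_{i=1}^d\binom Ni$. For $\xi\in\{\pm1\}^N$ and $S\subset\{1,\dots,N\}$, let $\chi_S(\xi)\coloneqq\prod_{i\in S}\xi_i$. For $q=(a,y)$, define $\phi_q\in\R^{n_0}$ and $\psi_q\in\R$ by the following expansion on $\{\pm1\}^N$:
\begin{equation}\label{eq:pq}
p_q(\xi)\coloneqq\prod_{j=-D}^{D}\big(a^\top\xi-y-jP\big)=\sum_{1\le|S|\le d}\phi_{q,S}\,\chi_S(\xi)-\psi_q .
\end{equation}
With $\vartheta_s\coloneqq(\chi_S(s))_{1\le|S|\le d}$, we have $\phi_q^\top\vartheta_s-\psi_q=p_q(s)$. Each factor in \eqref{eq:pq} has modulus at most $NP$. Parseval's identity therefore gives
\begin{equation}\label{eq:phinorm}
|\phi_q|\le(NP)^d .
\end{equation}

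\begin{lemma}(Clean and Exciting Data)\label{lem:library}
Let $s\in\{\pm1\}^N$ and $v\in\R^{n_0}\setminus\{0\}$. If $q$ is drawn from $\pi_s$, then
\[
\phi_q^\top\vartheta_s=\psi_q\qquad\text{and}\qquad|\phi_q^\top v|\ge6^{-d}|v|_\infty
\]
with probability at least $1-2e^{-d^2/(2N)}-d^3/P$.
\end{lemma}

\begin{prf}{Proof}
Under $\pi_s$, the vector $a$ is uniform and $a^\top s-y=lP$ for an integer $l$. If $|l|\le D$, then $p_q(s)=0$. If $|l|>D$, then $|a^\top s|>dP/2$. By Hoeffding's inequality, this has probability at most $2e^{-d^2/(2N)}$.

Define a linear functional on functions of degree at most $d$ by $\Lambda(1)=0$ and $\Lambda(\chi_S)=v_S$. Then $\phi_q^\top v=\Lambda(p_q)=W_l(a)$, where
\[
W_l(a)\coloneqq\Lambda\Big(\prod_{j=-D}^D\big(a^\top(\xi-s)+(l-j)P\big)\Big).
\]
For fixed $l$, this is a polynomial in $a$ of degree at most $d$. Its part of degree $d$ is $W(a)\coloneqq\Lambda\big((a^\top(\xi-s))^d\big)$. There are $d$ values of $l$ with $|l|\le D$. It therefore suffices to prove that, for each fixed $l$ and uniform $a$,
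\begin{equation}\label{eq:smallball}
\Pr\big(|W_l(a)|<6^{-d}|v|_\infty\big)\le d^2/P .
\end{equation}

We first find a short integer vector at which $W$ is large. Let $\zeta_i\coloneqq(1-s_i\xi_i)/2\in\{0,1\}$ and $\zeta_S\coloneqq\prod_{i\in S}\zeta_i$. Expanding $\chi_S=\chi_S(s)\prod_{i\in S}(1-2\zeta_i)$ and using $\Lambda(1)=0$, we find a set $S$ with $1\le|S|\le d$ and $|\Lambda(\zeta_S)|\ge3^{-d}|v|_\infty$. List all its elements, with repetitions if necessary, as $i_1,\dots,i_d$. Since $\zeta_i^2=\zeta_i$, the polarization identity reads
\[
d!\,\zeta_S=\sum_{B\subset\{1,\dots,d\}}(-1)^{d-|B|}\Big(\sum_{j\in B}\zeta_{i_j}\Big)^d .
\]
Hence some nonempty $B$ satisfies $|\Lambda((\sum_{j\in B}\zeta_{i_j})^d)|\ge2^{-d}|\Lambda(\zeta_S)|$. Let $\eta\coloneqq-\sum_{j\in B}s_{i_j}\mathsf e_{i_j}$, where the $\mathsf e_i$ are the coordinate vectors. Then $\eta^\top(\xi-s)=2\sum_{j\in B}\zeta_{i_j}$. Consequently,
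\[
0<|\eta|_1\le d,\qquad|W(\eta)|\ge3^{-d}|v|_\infty .
\]

The polynomial $t\mapsto W_l(a+t\eta)$ has degree $d$ and leading coefficient $W(\eta)$. Each of its complex roots lies at distance less than $1/2$ from at most one integer. Thus $|W_l|\ge2^{-d}|W(\eta)|\ge6^{-d}|v|_\infty$ at all but at most $d$ points of the progression $a+\Z\eta$. Every such progression that meets $\Z_P^N$ contains a point $a\in\Z_P^N$ with $a-\eta\notin\Z_P^N$. There are at most $|\eta|_1P^{N-1}\le dP^{N-1}$ such points. This proves \eqref{eq:smallball}.
\end{prf}

We can now prove the main results.

\begin{prf}{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: Parameters.} Let $\ell\coloneqq\ln(6\tau_a)$ and $\bar d\coloneqq\ln n/\ln(eu)$. By hypothesis, $\bar d\ge4u\ell\ge39$. Let $d$ be the largest odd integer not exceeding $\bar d$, so that $d\ge0.94\,\bar d$. Put $N=ud$ and $\delta=1/(3\tau_a)$. By Bertrand's postulate, choose a prime $P\in[3\tau_ad^3,6\tau_ad^3]$. Then
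\begin{equation}\label{eq:params}
n_0\le(eu)^d\le n,\qquad2e^{-d^2/(2N)}\le2e^{-\ell}=\delta,\qquad d^3/P\le\delta .
\end{equation}
With $|\Sigma|=2^N$, equation \eqref{eq:varrho} gives $4\varrho\le m^2e^{3\ell}d^32^{-N}$. Since $u\ge4$ and $\bar d\ge39$,
\[
N\ln2-3\ell-3\ln d\ge(0.65-0.05-0.08)\,u\bar d\ge u\bar d/2 .
\]
The right-hand side of \eqref{eq:tradeoff} is $e^{u\bar d/2}$. Hence $\varrho T\le T_0/4$.

\emph{Step 2: The library.} We pad to dimension $n$ by setting
\[
\Phi_q\coloneqq\operatorname{diag}\Big(\phi_q\phi_q^\top,\ \frac{|\phi_q|^2}{\sqrt n}I_{n-n_0}\Big),\qquad
\Psi_q\coloneqq\frac{(\phi_q\psi_q,0)}{\sqrt{n_0}},\qquad
\theta_s^\star\coloneqq\frac{(\vartheta_s,0)}{\sqrt{n_0}} .
\]
These datasets have the form \eqref{eq:data}. Also, $|\theta_s^\star|=1$ and $\|\Phi_q\|\le\sqrt2|\phi_q|^2$. For $v=(v',v'')\in\R^{n_0}\times\R^{n-n_0}$,
\[
|\Phi_qv|^2=|\phi_q|^2(\phi_q^\top v')^2+|\phi_q|^4|v''|^2/n .
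\]
Let $v\neq0$, and apply Lemma~\ref{lem:library} to $v'$, or to any nonzero vector if $v'=0$. By \eqref{eq:phinorm} and \eqref{eq:params}, with $\pi_s$-probability at least $1-2\delta$, the dataset $\Delta_q$ is clean for $\theta^\star_s$ and excites $v$ at level
\[
\alpha\coloneqq(6NP)^{-d}/\sqrt{2n}.
\]
Thus the complement of $E_\alpha(v)$ occupies at most a fraction $3\delta=1/\tau_a$ of every $s$-regular slot. We add the datasets $(I,\theta_s^\star)$ to the library, and continue stream $s$ with $(I,\theta_s^\star)$ after time $T$.

\emph{Step 3: The attack.} Apply Lemma~\ref{lem:track}. Since $h(T,\cdot)$ is uniformly continuous on $\mathcal K$, we can choose $J$ so that $2T/J\le T_0/2$ and every estimate at time $T$ is within $0.05$ of $\theta_\circ\coloneqq h(T,x_\circ(T))$.

The total length of the slots that are not $s$-regular has mean at most $\varrho T\le T_0/4$ over $s$. It is therefore at most $T_0/2$ for at least half of the keys. An interval covers at most two slots partially. Hence the streams of these keys satisfy \eqref{eq:AAT}.

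Let $\mathsf e$ be a unit vector whose span contains $\theta_\circ$. The characters $\chi_S$ are orthonormal, so the mean of $(\mathsf e^\top\theta_s^\star)^2$ over $s$ is at most $1/n_0$. Note that $n_0\ge N>100$. For at least three quarters of the keys, therefore,
\[
|\theta_\circ-\theta_s^\star|\ge\sqrt{1-4/n_0}\ge0.95 .
\]
Some key has both properties, and its estimation error is at least $0.9$.

Finally, fix $\tau_a$ and take $u$ maximal. Then $u\ln(eu)\sim\ln n/(4\ell)$ and $\ln(eu)\sim\ln\ln n$, which gives the asymptotic formula. Moreover, $d=O(u)$, so $6NP=O(u^5)$ and $(6NP)^d\le n^{5+o(1)}$. Thus $\alpha\ge n^{-6}$ for large $n$.
\end{prf}

\begin{prf}{Proof of Corollary~\ref{cor:fixed}}
Take $\tau_a=2(1+\kappa)$ and $T_0=T/(4+4\kappa)$. Then \eqref{eq:AAT} gives
\[
\mathcal E_\alpha(T)-\kappa\mathcal C(T)\ge T-(1+\kappa)(T/\tau_a+T_0)=T/4 .
\]
The level $\alpha$ in Theorem~\ref{thm:main} does not depend on $T$. For large $T$, a $\kappa$-resilient algorithm therefore has error below $0.9$ on all these streams. Hence $4(1+\kappa)m^2$ exceeds the right-hand side of \eqref{eq:tradeoff}.
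\end{prf}

\begin{prf}{Proof of Theorem~\ref{thm:limit}}
For the upper bound, take $k=\lceil n/\eps\rceil$ in Theorem~\ref{thm:upper}, which is proved independently below. The order is at most $(e(1+2k/n))^n\le(10/\eps)^n$.

For the lower bound, put $N=n-2$ and $K=\lfloor1/(30\sqrt n\,\eps)\rfloor$. The bound is trivial if $K=0$. Otherwise, $\beta\coloneqq1/(3K\sqrt N)$ satisfies $\eps<\beta/10$. It suffices to rule out a $(1+\eps)$-resilient algorithm of order $m\le\frac17(2K+1)^{N/2}$.

\emph{Step 1: Two histories with nearly the same state.} Choose a prime $P\ge300KN$, and let
\[
\delta=\tfrac12,\qquad\Sigma=\{(s,b):|s|_\infty\le K,\ |b|\le P/8\}.
\]
There are at least $P/5$ values of $b$, so $\varrho\le20m^2(2K+1)^{-N}\le1/2$. Define
\[
\phi_q\coloneqq(a,1,-y)\in\R^n,\qquad\Delta_q\coloneqq(\phi_q\phi_q^\top,0),\qquad w_\sigma\coloneqq(s,b,1),\qquad H_\sigma\coloneqq\{q:\phi_q^\top w_\sigma=0\}.
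\]
Given $q$ and $s$, at most one $b$ has $q\in H_{(s,b)}$. Thus each $q$ lies in $H_\sigma$ for at most a fraction $5/P\le\beta/20$ of the keys.

On the other hand, we claim that $\pi_\sigma(H_\sigma)=\Pr(|a^\top s+b|<P/2)\ge\beta$. This is clear if $s=0$. Otherwise, let $U$ be uniform on $[-\frac12,\frac12]^N$ and independent of $a$, and put $Y=(a+U)^\top s$. Since $|U^\top s|<P/8$, the event contains $\{|Y|\le P/4\}$. The vector $a+U$ is uniform on a cube of side $P$. Hence $Y$ is symmetric and unimodal, with variance at most $NK^2P^2/12$. Chebyshev's inequality gives $\Pr(|Y|\le KP\sqrt N/2)\ge2/3$. Unimodality then gives $\Pr(|Y|\le P/4)\ge\frac23\cdot\frac1{2K\sqrt N}=\beta$.

Apply Lemma~\ref{lem:track}. On average over $\sigma$, stream $\sigma$ spends a time of at least $(1-\varrho)(1-\delta)\beta T\ge\beta T/4$ in $H_\sigma$. On average, stream $\circ$ spends at most $\beta T/20$ there. So, for some key $\sigma$, the times $\lambda_\sigma$ and $\lambda_\circ$ that these two streams spend outside $H_\sigma$ satisfy
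\[
\lambda_\circ-\lambda_\sigma\ge\beta T/5 .
\]

\emph{Step 2: A common ending.} Write $w=w_\sigma$, $\Pi=I-ww^\top/|w|^2$, and $\bar\lambda=(\lambda_\circ+\lambda_\sigma)/2$. Continue both streams with $(\Pi,0)$ for a time $T$, and then with $(I,w)$ for a time $\bar\lambda$.

If $q\notin H_\sigma$, the kernels of $\Pi$ and $\phi_q\phi_q^\top$ intersect trivially. By compactness, each direction is then excited by one of these two matrices at a uniform positive level. There are finitely many pairs $(q,\sigma)$, so one level $\alpha\le n^{-1/2}$ serves for all of them. It does not depend on $T$ or $J$. At the final time, the following statements hold.
\begin{itemize}
\item For stream $\sigma$ and $\theta^\star=w$, we have $\mathcal C=\lambda_\sigma$ and $\mathcal E_\alpha\ge\bar\lambda$.
\item For stream $\circ$ and $\theta^\star=0$, we have $\mathcal C=\bar\lambda$ and $\mathcal E_\alpha\ge\lambda_\circ$. Indeed, a direction is excited either by $\Pi$, for a time $T\ge\lambda_\circ$, or by every $\Delta_q$ with $q\notin H_\sigma$.
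\end{itemize}
In both cases, $\mathcal E_\alpha-(1+\eps)\mathcal C\ge(\beta/10-\eps)T$. There are finitely many possible $w$. By resilience, we can therefore fix $T$ so large that, for every $J$, the two final estimates are within $1/4$ of $w$ and of $0$, respectively. Since $|w|\ge1$, they differ by at least $1/2$.

However, the distance between the two states at time $T$ tends to zero as $J\to\infty$. The common ending lasts at most $2T$ and uses a fixed library. By Definition~\ref{def:alg}, it increases this distance by at most a fixed factor, and $h$ is uniformly continuous on the relevant compact set. The difference of the final estimates thus tends to zero, a contradiction.

Finally, a $\kappa$-resilient algorithm with $\kappa\le1$ would be $(1+\eps)$-resilient for every $\eps>0$. This is excluded by \eqref{eq:limit}.
\end{prf}

\begin{remark}(Known Dwell Time)\label{rem:dwell}
Let $n\ge2$ and fix a dwell time $\tau_d$. Take $m+2$ pairwise nonparallel regressors $\phi_i$, and unit vectors $w_i$ orthogonal to $\phi_i$ but to no other $\phi_j$. Show each dataset $(\phi_i\phi_i^\top,0)$ once, for a time $\tau_d+T\nu_i$, where $\nu$ is a probability vector. The final state depends continuously on $\nu$. By the topological Radon theorem \cite{BB}, a continuous map from an $(m+1)$-simplex to $\R^m$ identifies two points with disjoint supports. For some $i$, the two resulting histories contradict $w_i$ for times that differ by at least $T/(m+1)$. Step~2 then shows that $\kappa=1$ is unattainable even on streams with dwell time $\tau_d$.
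\end{remark}

We turn to the algorithms. For symmetric matrices $G$ on $\mathcal P_k$, define
\[
\mathcal T(G)\coloneqq\frac1{n+k}\sum_{i=1}^{n+1}X_i^\top GX_i .
\]
Part (a) of the next lemma is a determinantal analogue of Macaulay's bound on the growth of Hilbert functions. It is the source of the ratio $1+n/k$.

\begin{lemma}\label{lem:det}
\begin{enumerate}[(a)]
\item If $G\succ0$, then $\ln\det\mathcal T(G)\ge\frac{k}{n+k}\ln\det G$.
\item There is $c=c(n,k)>0$, with $c(n,1)=1$, such that
\[
X_w^\top\mathcal R(A)X_w\succeq c\,\frac{|Aw|^2}{\|A\|^2}\,\mathcal T(\mathcal R(A))
\]
for all $w$ and all $A\ne0$ with at most $n+1$ rows.
\end{enumerate}
\end{lemma}

\begin{prf}{Proof}
(a) In our inner product, $X_i^\top=\partial/\partial z_i$. Euler's identity gives $\sum_iX_iX_i^\top=kI$ on $\mathcal P_k$ and $\sum_iX_i^\top X_i=(n+k)I$ on $\mathcal P_{k-1}$. Let $(\mathsf a_j)$ and $(\mathsf b_l)$ be orthonormal eigenbases of $G$ and $\mathcal T(G)$, and let $\lambda_j$ be the eigenvalues of $G$. The weights
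\[
p_{jl}\coloneqq\frac1{n+k}\sum_i(\mathsf a_j^\top X_i\mathsf b_l)^2
\]
satisfy $\sum_jp_{jl}=1$ and $\sum_lp_{jl}=k/(n+k)$. The $l$th eigenvalue of $\mathcal T(G)$ is $\sum_jp_{jl}\lambda_j$. By concavity of the logarithm,
\[
\ln\det\mathcal T(G)\ge\sum_{j,l}p_{jl}\ln\lambda_j=\frac k{n+k}\ln\det G .
\]

(b) For $p\in\mathcal P_{k-1}$, put $\tilde p(g)=p(A^\top g)$. Then
\[
p^\top X_w^\top\mathcal R(A)X_wp=\E\big[(g^\top Aw)^2\tilde p^2\big],\qquad
p^\top\mathcal T(\mathcal R(A))p\le\frac{\|A\|^2}{n+k}\,\E\big[|g|^2\tilde p^2\big].
\]
Rotate $g$ so that $Aw$ lies along the first axis. The forms $\E[g_1^2\tilde p^2]$ and $\E[|g|^2\tilde p^2]$ are positive definite on the finite-dimensional space of polynomials of degree at most $k-1$. They are therefore comparable. For $k=1$, $\tilde p$ is constant and $\E|g|^2\le n+1$, so $c=1$ works.
\end{prf}

\begin{prf}{Proof of Theorem~\ref{thm:upper}}
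The entries of $\mathsf v(z)\mathsf v(z)^\top$ are multiples of the monomials of degree $2k$. These matrices thus span a space of dimension $\binom{n+2k}{n}$. The flow \eqref{eq:flow} is smooth on the positive definite part of this space. Since $M\succeq M_0$ and $\frac d{dt}\ln\det M\le\gamma$, Definition~\ref{def:alg}(b) holds. The map $X_w$ is injective for $w\neq0$. Hence $V$ is continuous and positive, and it grows at least linearly in $|\vartheta|$, locally uniformly in $M$. It follows that $h$ is well defined and continuous.

Put $\kappa=1+n/k$ and $w^\star=(\theta^\star,1)$. We first bound the score of $\theta^\star$ from above. With $X=X_{w^\star}$,
\[
\frac d{dt}\ln\det(X^\top MX)=\tr\big(X(X^\top MX)^{-1}X^\top\dot M\big)\le\tr(M^{-1}\dot M)\le\gamma .
\]
At clean times, $Aw^\star=0$, so $X^\top\dot MX=0$ and the derivative vanishes. Therefore
\begin{equation}\label{eq:Vup}
V(M(t),\theta^\star)\le C_1|w^\star|\,e^{\gamma\mathcal C(t)/(2r)},
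\end{equation}
where $C_1$ depends only on $(n,k)$.

Next, let $\vartheta\ne\theta^\star$. Put $w=(\vartheta,1)$, $E=E_\alpha(\vartheta-\theta^\star)$, and $\rho=\alpha|\vartheta-\theta^\star|/|w^\star|$. Define
\[
G(t)\coloneqq M_0+\int_{E\cap[0,t]}\dot M\,d\tau\preceq M(t).
\]
Almost everywhere on $E$, we have $\frac d{dt}\ln\det G=\tr(G^{-1}\dot M)\ge\tr(M^{-1}\dot M)=\gamma$. Thus $\det G(t)\ge e^{\gamma\mathcal E_\alpha(t)}\det M_0$.

On $E$ we also have $Aw=\Phi(\vartheta-\theta^\star)$ and $\|A\|\le\|\Phi\||w^\star|$. Hence $|Aw|\ge\rho\|A\|$ there. Moreover, $\rho\le|w|$, because $|\vartheta|+|\theta^\star|\le|w||w^\star|$. Apply Lemma~\ref{lem:det}(b) under the integral and to $M_0=\mathcal R(I_{n+1})$. This gives
\[
X_w^\top MX_w\succeq X_w^\top GX_w\succeq c'\rho^2\,\mathcal T(G),
\]
with $c'=c/(n+1)$. For $k=1$ we may take $c'=1$, since then $X_w^\top M_0X_w=|w|^2\mathcal T(M_0)$. Lemma~\ref{lem:det}(a) now yields
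\begin{equation}\label{eq:Vlow}
V(M(t),\vartheta)\ge c_1\,\rho\,e^{\gamma\mathcal E_\alpha(t)/(2\kappa r)},
\end{equation}
where $c_1>0$ depends only on $(n,k)$.

Every $\vartheta$ with $\omega(\vartheta)>0$ satisfies $V(M,\vartheta)\le2V(M,\theta^\star)$. Note that $\kappa r=\binom{n+k}{n}$. By \eqref{eq:Vup} and \eqref{eq:Vlow}, every such $\vartheta$ lies in the ball described by \eqref{eq:upper}, with $C=2C_1/c_1$. So does the average \eqref{eq:out}. For $k=1$, we have $M_0=I$ and $C_1=c_1=1$.
\end{prf}

\begin{prf}{Proof of Proposition~\ref{prop:PT}}
Let $T=T_p-\eps/2$. Call a finite family of disjoint subintervals of $[0,T]$ \emph{admissible} if its total length is less than $\eps/2$. For such a family, let $\Gamma(\vartheta,\upsilon)$ be the state $x(T)$ obtained when $\Psi=\upsilon_i$ on the $i$th interval and $\Psi=\vartheta$ elsewhere. The map $\Gamma$ is continuously differentiable.

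Choose the family and a point $(\vartheta,\upsilon)$ that maximize the rank of $\partial_\upsilon\Gamma$. This is possible because the rank is at most $m$. The rank is then constant on a neighborhood $\mathcal U$ of that point.

Cut the rest of $[0,T]$ into finitely many intervals, each so short that adding it alone keeps the family admissible. At a point of $\mathcal U$, adding one of them with the value $\vartheta$ does not change the stream. By maximality, the derivative of $x(T)$ with respect to this new value has range inside that of $\partial_\upsilon\Gamma$. These derivatives sum to $\partial_\vartheta\Gamma$. Thus $\operatorname{range}\partial_\vartheta\Gamma\subset\operatorname{range}\partial_\upsilon\Gamma$ on $\mathcal U$.

The pseudoinverse $(\partial_\upsilon\Gamma)^+$ is continuous on $\mathcal U$. By Peano's theorem, the system
\[
\vartheta'=\mathsf e_1,\qquad\upsilon'=-(\partial_\upsilon\Gamma)^+\,\partial_\vartheta\Gamma\,\mathsf e_1
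\]
has a local solution, and $\Gamma$ is constant along it. Two different parameters, each with corrupted time less than $\eps/2$, therefore produce the same state at time $T$. Continue both streams with $(I,0)$. Their estimates coincide on $[T,T_p)$, so they cannot converge to both parameters.
\end{prf}

\section{Numerical Example}\label{sec:example}

Let $n=1$ and $\theta^\star=0$. Show the clean dataset $(1,0)$ for a time $t_1$, and then a corrupted dataset $(1,\psi)$ for a time $t_2<t_1$. Starting from zero, the linear law $\dot\theta=-\gamma(\Phi\theta-\Psi)$ ends at $\psi(1-e^{-\gamma t_2})$. A larger gain brings it closer to the attacker's value. Integrating \eqref{eq:flow} with $k=1$ gives instead
\[
\theta=\frac{(e^{\gamma t_2}-1)\,\psi}{e^{\gamma t_2}+e^{\gamma t_1}\psi^2},\qquad
\sup_\psi|\theta|\le\tfrac12e^{-\gamma(t_1-t_2)/2}.
\]
Here a larger gain reduces the worst-case bound, and three states suffice.

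The cost changes quickly with the dimension. For $n=16$, the same law has $153$ states and is $17$-resilient. By Theorem~\ref{thm:limit}, every $1.001$-resilient algorithm needs more than $3\times10^5$ states. Every $1.0001$-resilient algorithm needs more than $3\times10^{12}$. Theorem~\ref{thm:main}, by contrast, is an asymptotic statement: its constants have not been optimized, and it requires very large $n$.

\section{Conclusions}\label{sec:concl}

When richness is spread over switching datasets, the resilience of a CL algorithm is limited by its order, and dynamic gains do not remove this limit. Polynomial order and time tolerate only a polynomially small fraction of corruption. Coming within a factor $1+\eps$ of the identifiability limit requires, and can be achieved with, $\eps^{-\Theta(n)}$ states.

Two gaps remain. For fixed $n$, the exponent of $1/\eps$ lies between $n/2-1$ and $n$. For fixed $\kappa>1$, the minimal order lies between a quasipolynomial and an exponential function of $n$. It is also open how much a known dwell time can reduce the required order.

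\begin{thebibliography}{99}
\bibitem{CJ} G. Chowdhary, E. Johnson, Concurrent learning for convergence in adaptive control without persistency of excitation, IEEE CDC, 2010.
\bibitem{accel} D. E. Ochoa, J. I. Poveda, A. Subbaraman, G. S. Schmidt, F. R. Pour-Safaei, Accelerated concurrent learning algorithms via data-driven hybrid dynamics and nonsmooth ODEs, L4DC, 2021.
\bibitem{OP} D. E. Ochoa, J. I. Poveda, Prescribed-time and hyperexponential concurrent learning with partially corrupted datasets: A hybrid dynamical systems approach, arXiv:2502.11303, 2025.
\bibitem{FTD} H. Fawzi, P. Tabuada, S. Diggavi, Secure estimation and control for cyber-physical systems under adversarial attacks, IEEE Trans. Automat. Control 59 (2014).
\bibitem{KL} J. Kim, J. Lavaei, Bridging batch and streaming estimations to system identification under adversarial attacks, arXiv:2509.15794, 2025.
\bibitem{HM} M. Hardt, A. Moitra, Algorithms and hardness for robust subspace recovery, COLT, 2013.
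\bibitem{Tyler} D. E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist. 15 (1987).
\bibitem{Zhang} T. Zhang, Robust subspace recovery by Tyler's M-estimator, Inf. Inference 5 (2016).
\bibitem{LZ} G. Lerman, T. Zhang, The sharp phase transition of Tyler's M-estimator for robust subspace recovery, arXiv:2606.06782, 2026.
\bibitem{Aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich, D. G\'omez-Guti\'errez, On inherent limitations in robustness and performance for a class of prescribed-time algorithms, Automatica 158 (2023).
\bibitem{AbdelAal} O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484, 2026.
\bibitem{Kearns} M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM 45 (1998).
\bibitem{Blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, STOC, 1994.
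\bibitem{DGKLP} I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, A. Pensia, Information-computation tradeoffs for noiseless linear regression with oblivious contamination, arXiv:2510.10665, 2025.
\bibitem{AS} E. Abbe, C. Sandon, On the universality of deep learning, NeurIPS, 2020.
\bibitem{AG} S. Arora, R. Ge, New algorithms for learning in presence of errors, ICALP, 2011.
\bibitem{DK} I. Diakonikolas, D. M. Kane, Near-optimal statistical query hardness of learning halfspaces with Massart noise, COLT, 2022.
\bibitem{AC} J.-P. Aubin, A. Cellina, Differential Inclusions, Springer, 1984.
\bibitem{LP} J. B. Lasserre, E. Pauwels, The empirical Christoffel function with applications in data analysis, Adv. Comput. Math. 45 (2019).
\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, 1948.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963).
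\bibitem{BB} E. G. Bajm\'oczy, I. B\'ar\'any, On a common generalization of Borsuk's and Radon's theorem, Acta Math. Acad. Sci. Hungar. 34 (1979).
\end{thebibliography}
\end{document}
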